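\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator*{\osc}{osc}
\newcommand{\e}{\mathrm{e}}
\newcommand{\im}{\mathrm{i}}
\newenvironment{pf}{\noindent{\bf Proof} \ }{\hfill$\square$\bigskip}

\title{Kinematic Points in $\ell^\infty$: The Optimal Quadratic Cost\\
and a Local Law Within a Constant Factor of It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feintuch and Francis proposed $\ell^\infty$ as the state space for an infinite chain of cars and left open the design of $\ell^\infty$-optimal controllers. We treat this problem for kinematic points on a line, the cost being the time integral of the squared largest gap plus the squared largest speed. The optimal centralized cost is found in closed form. We then give a memoryless, Lipschitz, nearest-neighbour law whose cost is within an absolute constant factor of the optimum, for every bounded initial state and every connected, locally finite, undirected network. Under this law the gaps decay uniformly like $1/t$ and the cars always rendezvous. The law is nonlinear at every length scale, and among monotone Lipschitz nearest-neighbour laws on the chain this property characterizes optimality within a constant factor. By contrast, on the infinite chain, identical linear time-invariant controllers of finite order and range that use relative measurements have infinite cost for some bounded initial state.
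\end{abstract}

\section{Introduction}

A long line of vehicles is often idealized as an infinite one. Feintuch and Francis \cite{FF} argued that the state space should then be $\ell^\infty$ and not $\ell^2$, since there is no reason for distant cars to be close to equilibrium. They analysed two linear laws in that setting and ended by posing the design of $\ell^\infty$-optimal controllers as an open problem. We take up that problem for their model of a car.

The cars are points $q_n\in\mathbb{R}$ whose velocities are the controls:
\[
\dot q_n=u_n, \qquad n\in\mathbb{Z}, \qquad q(0)\in\ell^\infty .
\]
In a rendezvous problem $q_n$ is a position, and in a formation problem it is the displacement from a nominal position. Either way, the error to be removed is
\[
\gap q=\sup_n|q_{n+1}-q_n| .
\]
No cost is specified in \cite{FF}. We use a quadratic cost of the kind studied by Melzer and Kuo \cite{MK}, with the $\ell^2$-norms replaced by $\ell^\infty$-norms:
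\begin{equation}
J=\int_0^\infty \Big[ (\gap q(t))^2+\|u(t)\|_\infty^2 \Big]\, dt .
\label{cost}
\end{equation}
Unequal weights on the two terms amount to a change of time scale. Let $J^*$ be the infimum of $J$ over all control signals, for the given initial state. A planner who sees the whole chain is allowed in this infimum. We want to know how close to $J^*$ one can come when each car sees only its neighbours. Two examples show what happens.

\begin{example}
{\rm In serial pursuit, $\dot q_n=q_{n-1}-q_n$, start the cars with $n<0$ at $1$ and the others at $0$. The gaps at time $t$ are $\e^{-t}t^k/k!$, $k\ge0$, and the largest is asymptotic to $(2\pi t)^{-1/2}$. Hence $J=\infty$. A planner would move the two halves of the chain rigidly toward each other and pay $1/2$. We shall see that extra states and a longer finite range do not rescue linear control.}
\end{example}

\begin{example}
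{\rm Keep the same information pattern, but let the gain oscillate between $2$ and $4$ as the gap passes through different orders of magnitude:
\begin{equation}
\dot q_n=\phi(q_{n-1}-q_n), \qquad
\phi(s)=s\Big[3+\sin\Big(\frac{\pi}{2}\log_2|s|\Big)\Big], \quad \phi(0)=0.
\label{phi}
\end{equation}
The function $\phi$ is odd, increasing and Lipschitz. We shall prove that for every bounded initial state
\[
\gap q(t)\le \frac{\sqrt{10}}{t}\,\Big(\sup_n q_n(0)-\inf_n q_n(0)\Big),
\]
and that $J\le CJ^*$ with an absolute constant $C$. Thus cars that see only their predecessors, and have no memory or clock, do as well as the planner up to a constant factor.}
\end{example}

Our aim is to explain these examples. Section~\ref{sec_opt} computes $J^*$ and an optimal trajectory. Section~\ref{sec_nl} determines which monotone Lipschitz nearest-neighbour laws on the chain are optimal within a constant factor. It also carries those laws, with the same constants, to all connected, locally finite, undirected networks. Section~\ref{sec_lin} contains two obstructions to linear control. Earlier work and the sources of the methods are discussed in Section~\ref{sec_lit}.

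\section{Mathematical Preliminaries}

\subsection{Networks}

A {\bf network} is a connected undirected graph with at least two vertices, each having finitely many neighbours. The vertices are the cars. There may be infinitely many of them, and the degrees need not be bounded. We write $i\sim j$ for neighbours and $d(i,j)$ for graph distance. The {\bf chain} is $\mathbb{Z}$ and the {\bf ring} of $N$ cars is $\mathbb{Z}/N\mathbb{Z}$. For a bounded real vector $q$ indexed by the cars, put
\[
\gap q=\sup_{i\sim j}|q_i-q_j|, \qquad \osc q=\sup_i q_i-\inf_i q_i .
\]
A control is a family of locally integrable functions $u_i$. The costs $J$ and $J^*$ are defined by (\ref{cost}) on any network.

To the initial state we attach the function
\begin{equation}
\Phi(s)=\sup_{i,j}\big[q_i(0)-q_j(0)-s\,d(i,j)\big], \qquad s\ge0 .
\label{Phi}
\end{equation}
It is nonnegative, convex and nonincreasing, and $\Phi(0)=\osc q(0)$. It vanishes exactly when $s\ge\gap q(0)$.

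\subsection{Cooperative Laws}

A function $f:\mathbb{R}^2\to\mathbb{R}$ is {\bf cooperative} if it is nondecreasing in each argument, $f(0,0)=0$, and for some $\kappa>0$
\[
|f(a,b)-f(a',b')|\le\kappa\max\{|a-a'|,|b-b'|\} .
\]
Such an $f$ defines two feedback laws. The {\bf chain law} has the nearest-neighbour form used in \cite{FF}:
\begin{equation}
\dot q_n=f(q_{n+1}-q_n,\ q_{n-1}-q_n).
\label{chain}
\end{equation}
The {\bf network law} is
\begin{equation}
\dot q_i=f(\overline q_i-q_i,\ \underline q_i-q_i), \qquad
\overline q_i=\max_{d(i,j)\le1}q_j, \quad \underline q_i=\min_{d(i,j)\le1}q_j .
\label{net}
\end{equation}
Both use only relative positions, although in general the cars must agree on the positive direction of the line. Both satisfy $\|u\|_\infty\le\kappa\gap q$.

Write either law as $\dot q=F(q)$. The map $F$ is globally Lipschitz on $\ell^\infty$. So solutions exist for all time and are unique, and the Euler approximations converge to them in $\ell^\infty$, uniformly over bounded sets of initial states. An Euler step of length $\delta$ replaces $q_n$ by $\Gamma(q_{n-1},q_n,q_{n+1})$, or $q_i$ by $\Gamma(\underline q_i,q_i,\overline q_i)$, where
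\[
\Gamma(a,b,c)=b+\delta f(c-b,a-b).
\]
We always take $\delta\kappa\le1/2$. Then $\Gamma$ is nondecreasing in each argument. Adding a constant to all three arguments adds the same constant to $\Gamma$.

\begin{lemma}\label{basic}
Let $q$ and $\tilde q$ be two solutions of (\ref{chain}), or two solutions of (\ref{net}), with $f$ cooperative, and let $t\ge0$.
\begin{enumerate}
\item If $q(0)\le\tilde q(0)$, then $q(t)\le\tilde q(t)$. The distance $\|q(t)-\tilde q(t)\|_\infty$ is nonincreasing, and every car stays in $[\inf q(0),\sup q(0)]$.
\item Fix a car $o$. If $|q_j(0)-\tilde q_j(0)|\le b\,2^{d(j,o)}$ for all $j$, then $|q_j(t)-\tilde q_j(t)|\le b\,\e^{\kappa t}2^{d(j,o)}$ for all $j$.
\item If $y$ is a $C^1$ curve in $\ell^\infty$ with $y(0)=q(0)$ and $\|\dot y-F(y)\|_\infty\le r$, then $\|y(t)-q(t)\|_\infty\le rt$.
\end{enumerate}
\end{lemma}

\begin{pf}
(1) Euler steps preserve order, commute with the addition of constants, and fix constant vectors. The flow inherits these properties, and they imply the three claims.

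(2) Suppose $|q_j-\tilde q_j|\le w_j$ for all $j$, where $w_k\le2w_j$ whenever $k\sim j$. The three arguments of $\Gamma$ at $j$ then differ by at most $2w_j$, $w_j$ and $2w_j$. For any $x_1,x_2,x_3$ and $w\ge0$,
\[
\Gamma(x_1+2w,x_2+w,x_3+2w)=w+\Gamma(x_1+w,x_2,x_3+w)\le\Gamma(x_1,x_2,x_3)+(1+\delta\kappa)w .
\]
So one step multiplies the bound by at most $1+\delta\kappa$. Iterate and let $\delta\to0$.

(3) Let $S_t$ be the flow and $z(\tau)=S_{t-\tau}y(\tau)$. By (1),
\[
\|z(\tau+\delta)-z(\tau)\|_\infty\le\|y(\tau+\delta)-S_\delta y(\tau)\|_\infty\le r\delta+o(\delta).
\]
Hence $\|z(t)-z(0)\|_\infty\le rt$.
\end{pf}

\subsection{The Nonlinearity Index}

Under (\ref{chain}), a chain with constant spacing $s$ moves rigidly with velocity
\[
h(s)=f(s,-s).
\]
The {\bf index} of $f$ is
\[
\eta=\inf_{g\ne0}\ \inf_{c\in\mathbb{R}}\ \frac{1}{|g|}\ \osc_{s\in[0,g]}\big[h(s)-cs\big],
\]
where $\osc$ again means supremum minus infimum, and $[0,g]$ means $[g,0]$ if $g<0$. Thus $\eta>0$ says that $h$ is uniformly far from linear at every scale. If $f$ is differentiable at the origin, then $\eta=0$.

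\begin{lemma}\label{lemphi}
With $\phi$ as in (\ref{phi}), the functions $f(a,b)=\phi(a)$ and $f(a,b)=\phi(b)$ are cooperative with $\kappa=11/2$, and their index is at least $1/\sqrt{10}$.
\end{lemma}

\begin{pf}
For $s\ne0$ we have $|\phi'(s)-3|\le\big(1+(\pi/(2\ln2))^2\big)^{1/2}<5/2$, which gives the first claim. In the two cases $h=\pm\phi$. Fix $g\ne0$ and $c$. Let $\rho|g|$ be the oscillation of $\phi(s)-cs$ on $[0,g]$, and put $\vartheta=\frac\pi2\log_2|g|$. A second difference is at most twice the oscillation, so
\begin{align*}
2\rho|g|&\ge|\phi(g)-2\phi(g/2)|=|g|\,|\sin\vartheta+\cos\vartheta|,\\
2\rho|g|&\ge|\phi(g/2)-2\phi(g/4)|=\tfrac12|g|\,|\sin\vartheta-\cos\vartheta| .
\end{align*}
Therefore $(2\rho)^2+(4\rho)^2\ge2$, that is, $\rho\ge1/\sqrt{10}$.
\end{pf}

\section{The Optimal Cost}\label{sec_opt}

In $\ell^2$ the optimal cost is a quadratic form obtained from a Riccati equation. In $\ell^\infty$ it is the area under the graph of $\Phi$.

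\begin{theorem}\label{thm_opt}
On every network and for every $q(0)\in\ell^\infty$, the infimum $J^*$ is attained and
\[
J^*=\int_0^\infty\Phi(s)\,ds .
\]
\end{theorem}

\begin{pf}
Take any control with $J<\infty$. Then $q(t)$ is continuous in $\ell^\infty$, and for each $s>0$ there is a first time $\tau$ at which $\gap q(\tau)\le s$. At that time $q_i-q_j\le s\,d(i,j)$ for all $i,j$. Hence
\[
\Phi(s)\le2\|q(\tau)-q(0)\|_\infty\le2\int_{\{t:\ \gap q(t)>s\}}\|u(t)\|_\infty\,dt .
\]
Integration over $s$ gives
\[
\int_0^\infty\Phi(s)\,ds\le2\int_0^\infty\gap q(t)\,\|u(t)\|_\infty\,dt\le J .
\]

We now construct a trajectory with this cost. Let $a=\gap q(0)$. If $a=0$, take $u=0$. Otherwise define, for $0<s\le a$,
\[
y_i(s)=\inf_{j,\ 0<r\le a}\Big\{q_j(0)+r\,d(i,j)+\tfrac12\Phi(r)+\tfrac12|\Phi(r)-\Phi(s)|\Big\}.
\]
For $s=a$ the expression in braces is $q_j(0)+r\,d(i,j)+\Phi(r)$. It is at least $q_i(0)$ by (\ref{Phi}), with equality for $j=i$, $r=a$. So $y(a)=q(0)$. For general $s$, replacing any $r>s$ by $r=s$ does not increase the expression. The infimum may therefore be restricted to $r\le s$, and this shows that $\gap y(s)\le s$. Directly from the definition,
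\begin{equation}
\|y(s)-y(s')\|_\infty\le\tfrac12|\Phi(s)-\Phi(s')| .
\label{ylip}
\end{equation}

On $(0,a)$ only pairs $i\ne j$ matter in (\ref{Phi}), so $\Phi'\le-1$ almost everywhere there. The equation
\[
t=\int_{s(t)}^a\frac{|\Phi'(r)|}{2r}\,dr
\]
thus defines a continuous function $s(t)$, $t\ge0$, that decreases from $a$ to $0$. A change of variable gives $\int_0^ts(\tau)\,d\tau=\frac12\Phi(s(t))$. Put $q(t)=y(s(t))$. By (\ref{ylip}), each $q_i$ is Lipschitz and $|\dot q_i(t)|\le s(t)$ almost everywhere. Consequently
\[
J\le2\int_0^\infty s(t)^2\,dt=\int_0^a r\,|\Phi'(r)|\,dr=\int_0^a\Phi(r)\,dr .
\]
\end{pf}

Since the convex function $\Phi$ lies below its chord,
\begin{equation}
J^*\le\tfrac12\,\gap q(0)\,\osc q(0).
\label{chord}
\end{equation}
A {\bf step} of height $a$ is a state of the chain that is constant for $n\le0$ and constant for $n\ge1$, the two values differing by $a$. For a step, $\Phi(s)=\max\{a-s,0\}$ and $J^*=a^2/2$.

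\section{Nonlinear Pursuit and Rendezvous}\label{sec_nl}

The optimal trajectory just found depends on the whole initial state. From here to the end of the section the cars use (\ref{chain}) or (\ref{net}), with $f$ cooperative and $q(0)$ bounded.

\subsection{Decay of the gaps on the chain}

The idea of the main estimate is as follows. A gap of size $g$ at time $T$ can be followed backward along the chain to time $0$. For each $s<g$, the boundedness of the positions forces this path to keep pace with the level sets of the solution $sn+h(s)t$. One path can keep pace with all these solutions only if $h$ is nearly linear on $[0,g]$.

\begin{theorem}\label{thm_chain}
If $\eta>0$, every solution of the chain law (\ref{chain}) satisfies
\begin{equation}
\gap q(t)\le\frac{\osc q(0)}{\eta\,t}, \qquad t>0 .
\label{decay}
\end{equation}
\end{theorem}

\begin{pf}
Put $e_n=q_{n+1}-q_n$ and suppose $e_m(T)=g\ne0$. Reversing the numbering of the cars interchanges the arguments of $f$ and preserves $\kappa$ and $\eta$. So we may assume $g>0$. Take $\varepsilon>0$ so small that $g'=g-\kappa\varepsilon T>0$.

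We construct an index $n(t)$ backward in time, starting from $n=m$ at time $T$. If $e_{n+1}$ or $e_{n-1}$ is at least $e_n+\varepsilon$, we jump at once to such a neighbouring index. Otherwise we keep $n$ and go back in time until this happens or time $0$ is reached. While the index is kept,
\[
\dot e_n=f(e_{n+1},-e_n)-f(e_n,-e_{n-1})
\le f(e_n+\varepsilon,-e_n)-f(e_n,-e_n-\varepsilon)\le\kappa\varepsilon .
\]
Going backward, the gap being followed therefore loses at most $\kappa\varepsilon T$ in total between jumps, and it gains at least $\varepsilon$ at each jump. All gaps are at most $\osc q(0)$. So there are only finitely many jumps, some possibly simultaneous, and we arrive at time $0$ with some index $n_0$. The gap followed is always at least $g'$, and at each jump both gaps involved are at least $g'$.

Fix $0<s<g'$ and put $v_k(t)=q_k(t)-sk-h(s)t$. Then
\[
\dot v_k=f(s+v_{k+1}-v_k,\ -s+v_{k-1}-v_k)-f(s,-s).
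\]
Hence $\dot v_k\le0$ if $v_k\ge v_{k\pm1}$, and $\dot v_k\ge0$ if $v_k\le v_{k\pm1}$. Define
\[
\alpha(t)=\max_{k\ge n(t)}v_k(t), \qquad \beta(t)=\min_{k\le n(t)+1}v_k(t).
\]
Only finitely many $k$ compete, because $v_k\to\mp\infty$ as $k\to\pm\infty$, uniformly on $[0,T]$.

For $n=n(t)$ we have $v_{n+1}-v_n=e_n-s>0$. So every maximizing index satisfies $k>n$, both its neighbours take part in the maximum, and $\dot v_k\le0$. In the same way every minimizing index satisfies $k\le n$ and $\dot v_k\ge0$. Between jumps, then, $\alpha$ is nonincreasing and $\beta$ is nondecreasing. At a jump between $n$ and $n+1$ we have $v_n<v_{n+1}<v_{n+2}$, so neither $\alpha$ nor $\beta$ changes. It follows that
\[
\inf q(0)-sn_0\le\beta(0)\le\beta(T)\le v_m(T)\le\alpha(T)\le\alpha(0)\le\sup q(0)-sn_0 .
\]
With $c=(n_0-m)/T$, this reads
\[
\inf q(0)\le q_m(T)-T\,[h(s)-cs]\le\sup q(0).
\]
The number $c$ does not depend on $s$. So the oscillation of $h(s)-cs$ on $[0,g']$ is at most $\osc q(0)/T$. By definition it is at least $\eta g'$. Let $\varepsilon\to0$.
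\end{pf}

No cooperative chain law improves on the order $1/t$. To see this, let $q_n(0)=\min\{\max\{n,0\},W\}$ with $W=\lceil4\kappa t\rceil$. Lemma~\ref{basic}(1), applied to the solution and its shift, shows that the gaps never exceed $1$. So the speeds never exceed $\kappa$, and $q_W(t)-q_0(t)\ge W/2$. Thus $\gap q(t)\ge1/2=\osc q(0)/(2W)$.

\subsection{The chain is the worst network}

The preceding proof uses the ordering of the cars. On a general network we show instead that a solution is never steeper than a suitable family of solutions on the chain.

\begin{theorem}\label{thm_net}
If $\eta>0$, then (\ref{decay}) holds for every solution of the network law (\ref{net}), on every network.
\end{theorem}

\begin{pf}
Fix $\varepsilon>0$. Let $\psi:\mathbb{R}\to\mathbb{R}$ equal $\inf q(0)-\varepsilon$ for $x\le0$, equal $\sup q(0)$ for $x\ge1$, and be affine in between. We apply Euler steps to $q$ and $\psi$ together. A prime denotes the result of one step:
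\[
q_i'=\Gamma(\underline q_i,q_i,\overline q_i), \qquad
\psi'(x)=\Gamma(\psi(x-1),\psi(x),\psi(x+1)).
\]
After any number of steps, $\psi$ is continuous and nondecreasing and still takes its two extreme values. We claim that the following property holds at every step:
\begin{equation}
d(i,j)\le1 \ \mbox{ and } \ q_j\le\psi(x) \quad\Longrightarrow\quad q_i\le\psi(x+1).
\label{steep}
\end{equation}
It holds initially, since $q_j\le\psi(x)$ forces $x>0$. It always holds for $i=j$.

Assume (\ref{steep}), fix $i\sim j$ and $x$, and put
\[
w_0=\underline q_j-\psi(x-1),\quad w_1=q_j-\psi(x),\quad
w_2=q_i-\psi(x+1),\quad w_3=\overline q_i-\psi(x+2).
\]
By (\ref{steep}), $w_l\le0$ implies $w_{l+1}\le0$. Let $w_1'=q_j'-\psi'(x)$ and $w_2'=q_i'-\psi'(x+1)$. We must show that $w_1'\le0$ implies $w_2'\le0$. Monotonicity of $\Gamma$ gives
\[
q_j'\ge\Gamma(\underline q_j,q_j,q_i), \qquad q_i'\le\Gamma(q_j,q_i,\overline q_i).
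\]
If $w_1\le0$, then $w_2,w_3\le0$ and so $w_2'\le0$. If $w_2>0$, then $w_0,w_1>0$ and so $w_1'\ge\min\{w_0,w_1,w_2\}>0$. In the remaining case $w_0,w_1>0\ge w_2,w_3$. Replace $\underline q_j$ by $\psi(x-1)$ and $\overline q_i$ by $\psi(x+2)$ in the last display, and use the Lipschitz bound on $f$. The result is
\[
w_1'\ge w_1-\delta\kappa(w_1-w_2), \qquad w_2'\le w_2+\delta\kappa(w_1-w_2).
\]
As $\delta\kappa\le1/2$, we get $w_2'\le w_1'$. The claim is proved.

Now take $k$ steps of length $t/k$. For any $i\sim j$, the intermediate value theorem gives an $x$ with $\psi(x)=q_j$, and then $q_i-q_j\le\psi(x+1)-\psi(x)$. For each $x$, the sequence $(\psi(x+n))_{n\in\mathbb{Z}}$ is the Euler approximation to a solution of (\ref{chain}) whose initial oscillation is $\osc q(0)+\varepsilon$. These approximations converge uniformly in $x$ as $k\to\infty$. Theorem~\ref{thm_chain} therefore gives $\gap q(t)\le(\osc q(0)+\varepsilon)/(\eta t)$. Let $\varepsilon\to0$.
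\end{pf}

On a finite network of diameter $\Delta$ we have $\osc q\le\Delta\gap q$. So the spread of the cars is at least halved in every time interval of length $2\Delta/\eta$.

\subsection{Optimality within a constant factor}

Inequality (\ref{decay}) involves the spread of the whole network, which can be large even when $J^*$ is small. To compare $J$ with $J^*$ we use the fact that, by time $t$, a car is hardly influenced by cars at distance much greater than $\kappa t$.

\begin{theorem}\label{thm_main}
Let $\eta>0$ and put $L=3(1+\kappa/\eta)$. For the chain law, and for the network law on any network, every bounded initial state gives
\begin{equation}
\gap q(t)\le\frac{\Phi(s)}{\eta\,t}+Ls \qquad \mbox{for all } s,t>0,
\label{local}
\end{equation}
and
\[
J\le\frac{8L(1+\kappa^2)}{\eta}\,J^* .
\]
\end{theorem}

\begin{pf}
Fix $s$, $t$ and a car $o$. Put $d_j=d(j,o)$, $R=3\kappa t/2$, and
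\[
b_+=\sup_j\,[q_j(0)-sd_j]+sR, \qquad b_-=\inf_j\,[q_j(0)+sd_j]-sR .
\]
The triangle inequality gives $0\le b_+-b_-\le\Phi(s)+2sR$. Let $\tilde q$ be the solution for which $\tilde q_j(0)$ is the point of $[b_-,b_+]$ nearest to $q_j(0)$. Then
\[
|q_j(0)-\tilde q_j(0)|\le s\max\{d_j-R,0\}\le s\,2^{d_j-R}.
\]
Since $2^R\ge\e^{\kappa t}$, Lemma~\ref{basic}(2) yields $|q_j(t)-\tilde q_j(t)|\le s\,2^{d_j}$. Apply (\ref{decay}) to $\tilde q$. For $j\sim o$ we obtain
\[
|q_j(t)-q_o(t)|\le3s+\frac{\Phi(s)+3\kappa st}{\eta\,t}.
\]
As $o$ is arbitrary, this is (\ref{local}).

By (\ref{local}), the set of times at which $\gap q(t)>2Ls$ has measure at most $\Phi(s)/(\eta Ls)$. Hence, by Theorem~\ref{thm_opt},
\[
\int_0^\infty(\gap q(t))^2\,dt
=\int_0^\infty8L^2s\ \big|\{t:\gap q(t)>2Ls\}\big|\,ds
\le\frac{8L}{\eta}\int_0^\infty\Phi(s)\,ds=\frac{8L}{\eta}J^* .
\]
Finally, $\|u\|_\infty\le\kappa\gap q$.
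\end{pf}

Together with Lemma~\ref{lemphi}, Theorems~\ref{thm_chain} and \ref{thm_main} prove the statements in Example~2. The constant obtained there is large, though below $5\cdot10^4$. We have not tried to optimize it.

\subsection{The index has to be positive}

If $h$ is nearly linear on some interval $[0,g]$, a step of height $|g|$ spreads no faster than by diffusion for a long time.

\begin{theorem}\label{thm_nec}
Suppose $\eta=0$. For every $T\ge1/\kappa$ there is a step $q(0)$ of nonzero height for which the chain law gives
\[
\gap q(t)\ge\frac{\osc q(0)}{30\sqrt{\kappa t}}, \qquad 1/\kappa\le t\le T .
\]
In particular, $J/J^*$ is unbounded.
\end{theorem}

\begin{pf}
Put $\varepsilon=1/(8T)$. There are $g\ne0$ and $c$ such that $|h(s)-cs|\le\varepsilon|g|$ on $[0,g]$. Reversing the numbering and changing the unit of length leave $\kappa$ unchanged, so we may assume $g=1$. Let $q_n(0)$ be $0$ for $n\le0$ and $1$ for $n\ge1$.

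Fix $t\in[1/\kappa,T]$ and put $W=\lceil2\sqrt{\kappa t}\,\rceil\le3\sqrt{\kappa t}$. Let $\chi(x)=\int_{-\infty}^x\max\{1-|r-1|,0\}\,dr$, which rises from $0$ to $1$ on $[0,2]$. Define $y_n(\tau)=\chi((n+c\tau)/W)$. With $s=\chi'((n+c\tau)/W)/W\in[0,1]$, we have
\[
\dot y_n=cs, \qquad |y_{n\pm1}-y_n\mp s|\le\frac{1}{2W^2}.
\]
So $\|\dot y-F(y)\|_\infty\le\varepsilon+\kappa/(2W^2)\le1/(4t)$. Also $y_n(0)\le q_n(0)\le y_{n+2W}(0)$. Parts (1) and (3) of Lemma~\ref{basic} give
\[
y_n(t)-\tfrac14\le q_n(t)\le y_{n+2W}(t)+\tfrac14 .
\]
Thus $q_n(t)\le1/4$ for $n+ct\le-2W$, and $q_n(t)\ge3/4$ for $n+ct\ge2W$. A rise of $1/2$ takes place over at most $4W+1\le5W$ gaps, so one of them is at least $1/(10W)$. This proves the inequality. Integrating its square gives $J\ge\ln(\kappa T)/(900\kappa)$, whereas $J^*=1/2$.
\end{pf}

A cooperative chain law is therefore optimal within a constant factor if and only if its index is positive. Moreover, the worst case of $\gap q(t)/\osc q(0)$ over nonconstant initial states is either of order exactly $1/t$ or of order at least $t^{-1/2}$. No rate in between occurs.

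\subsection{Rendezvous}

Small gaps do not by themselves make the positions converge. For linear serial pursuit a counterexample is given in \cite{FF}. The next result shows that such examples exist for every cooperative serial law, and that they can be avoided when each car sees all its neighbours.

\begin{theorem}\label{thm_rdv}
\begin{enumerate}
\item Under the law $\dot q_i=\phi(\overline q_i-q_i)$, on any network and from any bounded initial state, every car converges to $\sup q(0)$. This law also satisfies the conclusions of Theorems~\ref{thm_net} and \ref{thm_main}.
\item No cooperative chain law that depends only on $q_{n-1}-q_n$ makes all cars converge to a common point from every bounded initial state.
\end{enumerate}
\end{theorem}

\begin{pf}
(1) Each $q_i$ is nondecreasing, so it has a limit in $[q_i(0),\sup q(0)]$. If a neighbour had a larger limit, then $\dot q_i\ge2(\overline q_i-q_i)$ would eventually be bounded away from zero, which is impossible. By connectedness all limits agree, and so they equal $\sup q(0)$. The last assertion follows from Lemma~\ref{lemphi}.

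(2) Suppose there were such a law. We build states $q^k\in\{0,1\}^{\mathbb{Z}}$ such that $q^k_n=b_k:=k\bmod2$ for all sufficiently negative $n$, beginning with $q^0=0$. Starting from $q^k$, those cars never move, so car $0$ converges to $b_k$. Choose $t_k>k$ at which it is within $1/8$ of $b_k$. By Lemma~\ref{basic}(2) there is an integer $m_k$, larger than the previous ones, such that $|q_0(t_k)-b_k|<1/4$ for every initial state in $\{0,1\}^{\mathbb{Z}}$ that agrees with $q^k$ on $n\ge-m_k$. Let $q^{k+1}$ equal $q^k$ on that range and $b_{k+1}$ elsewhere. Starting from the pointwise limit of the $q^k$, car $0$ does not converge.
\end{pf}

\subsection{Cars with inertia}

Theorem~\ref{thm_main} also applies to platoons of double integrators. Let $q_i$ be the displacement of car $i$ from a formation cruising at the desired speed, and let
\[
\dot q_i=v_i,\quad \dot v_i=u_i, \qquad
J_2=\int_0^\infty\Big[(\gap q)^2+\|v\|_\infty^2+\|u\|_\infty^2\Big]dt .
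\]
We assume that each car measures its own $v_i$, as well as the relative positions and velocities of its neighbours.

\begin{theorem}
Let $F$ be the right-hand side of (\ref{chain}) or (\ref{net}), with $\eta>0$. For all bounded $q(0)$ and $v(0)$, the feedback $u=-v+F(q+v)$ has a cost $J_2$ that is at most $C$ times the infimum over all controls. The constant $C$ depends only on $\kappa$ and $\eta$.
\end{theorem}

\begin{pf}
The variable $\xi=q+v$ satisfies $\dot\xi=w$, where $w=v+u$. Let $J^*$ be the optimal kinematic cost from $\xi(0)$. For any control with $J_2<\infty$,
\[
J^*\le\int_0^\infty\Big[(\gap q+2\|v\|_\infty)^2+(\|v\|_\infty+\|u\|_\infty)^2\Big]dt\le7J_2 ,
\]
and $v_i(0)^2=-2\int_0^\infty v_iu_i\,dt\le J_2$ for every $i$. So the infimum of $J_2$ is at least $(J^*+\|v(0)\|_\infty^2)/8$.

Under the feedback, $w=F(\xi)$, so Theorem~\ref{thm_main} bounds the $L^2$-norms of $\gap\xi$ and $\|w\|_\infty$ by a constant times $\sqrt{J^*}$. Since $\dot v=-v+w$, the $L^2$-norm of $\|v\|_\infty$ is at most $\|v(0)\|_\infty$ plus that of $\|w\|_\infty$. Finally $u=w-v$ and $\gap q\le\gap\xi+2\|v\|_\infty$. Hence $J_2$ is at most a constant times $J^*+\|v(0)\|_\infty^2$.
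\end{pf}

\section{Linear Controllers}\label{sec_lin}

We return to kinematic points and ask whether linear control could have achieved the same.

\subsection{Identical controllers on the chain}

Give each car a controller state $z_n$ of any fixed finite dimension, with $z_n(0)=0$, and put $x_n=(q_n,z_n)$. Identical linear time-invariant controllers of range $r$ lead to
\begin{equation}
\dot x_n=\sum_{|k|\le r}A_kx_{n+k},
\label{lti}
\end{equation}
where the $A_k$ are real matrices. We assume that if all cars start at the same point, they stay there. This is automatic when only relative positions are measured. If it fails, then $J>0=J^*$ for a constant initial state, and optimality within a constant factor is already excluded.

\begin{theorem}\label{thm_lti}
Under these assumptions the following hold for (\ref{lti}).
\begin{enumerate}
\item On the infinite chain, if the $q_n(0)$ are independent and uniformly distributed in $[-1,1]$, then $J=\infty$ almost surely.
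\item There is a $c>0$ such that, on the ring of $N$ cars with $N$ large enough, some nonconstant initial state has $J\ge cNJ^*$.
\end{enumerate}
\end{theorem}

\begin{pf}
Below, $c$ and $C$ denote positive constants that depend only on the controller. Put $A(\theta)=\sum_kA_k\e^{\im k\theta}$, and let $K(\theta,t)$ be the $(1,1)$ entry of $\e^{tA(\theta)}$. The initial state $\e^{\im n\theta}$ evolves to $K(\theta,t)\e^{\im n\theta}$, whose gaps have modulus
\[
G(\theta,t)=|\e^{\im\theta}-1|\,|K(\theta,t)| .
\]
By assumption $K(0,t)=1$.

The Laplace transform of $K$ is a rational function of the Laplace variable $\lambda$ and of $\zeta=\e^{\im\theta}$. Let $D(\theta,\lambda)$ be its monic denominator in lowest terms over the field $\mathbb{C}(\zeta)$. It divides $\det(\lambda I-A(\theta))$, so by Gauss's lemma its coefficients are trigonometric polynomials. Apart from finitely many $\theta$ modulo $2\pi$, every root of $D(\theta,\cdot)$ is a pole of the transform. By continuity, $D(\theta,\partial_t)K=0$ for all $\theta$.

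\smallskip
{\em Case A: for some real $\theta$, a root of $D$ has positive real part.} Then $\int_0^\infty G^2dt=\infty$ for all $\theta$ in some open interval.

\smallskip
{\em Case B: for every real $\theta$, all roots lie in the closed left half-plane.} From $K(0,t)=1$ we get $D(0,0)=0$. Near $\theta=0$ we can factor $D=D_0D_1$ into monic polynomials with coefficients analytic in $\theta$, where $D_0(0,\lambda)=\lambda^m$, $m\ge1$, and $D_1(0,0)\ne0$. Let $\lambda_1,\dots,\lambda_m$ be the roots of $D_0$. Their sum is analytic in $\theta$, and its real part has the maximum value $0$ at $\theta=0$. Since no root has positive real part,
\[
-C\theta^2\le\operatorname{Re}\lambda_j\le0 \qquad \mbox{for every } j .
\]

Put $y=D_1(\theta,\partial_t)K$. Then $D_0(\theta,\partial_t)y=0$, and $y(0)\to D_1(0,0)\ne0$ as $\theta\to0$. If $E_\tau$ denotes translation of the argument by $\tau$, then $\prod_j(1-\e^{-\lambda_j\tau}E_\tau)\,y=0$. Let $\theta>0$ be small, $T=\theta^{-2}$ and $T\le\tau\le2T$. The numbers $\e^{-\lambda_j\tau}$ are then uniformly bounded. Evaluating the identity at time $0$ gives $\sum_{l=1}^m|y(l\tau)|^2\ge c$, and integration over $\tau$ gives
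\[
\int_T^{2mT}|y(t)|^2\,dt\ge cT .
\]
The function $K$ solves a monic differential equation whose coefficients range over a compact set. The observability Gramians of these equations on a unit interval are uniformly positive definite. As $\deg D_1<\deg D$, it follows that $|y(t)|^2\le C\int_t^{t+1}|K|^2$. Hence, for all small $\theta>0$,
\begin{equation}
\int_T^{2mT+1}G(\theta,t)^2\,dt\ge c, \qquad T=\theta^{-2}.
\label{slow}
\end{equation}

\smallskip
(1) The gaps at time $t$ are obtained from $q(0)$ by convolution with a real summable kernel. Its $\ell^1$-norm $\gamma(t)$ is at least $G(\theta,t)$ for every $\theta$. Almost surely, every finite pattern of $\pm1$'s occurs in $q(0)$ to arbitrary accuracy, and then $\gap q(t)=\gamma(t)$ for all $t$. In Case A, $\int_0^\infty\gamma^2dt=\infty$ at once. In Case B the same follows from (\ref{slow}), which holds for arbitrarily large $T$.

(2) If $\theta$ is a multiple of $2\pi/N$, then $\cos n\theta$ and $\sin n\theta$ are states of the ring, and their two costs add up to at least $\int_0^\infty G^2dt$. In Case A, for large $N$, some such $\theta$ makes this integral infinite. In Case B take $\theta=2\pi/N$. One of the two states has $J\ge c$ by (\ref{slow}), while both have $J^*\le2\pi/N$ by (\ref{chord}).
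\end{pf}

Smooth nonlinear controllers cannot be optimal within a constant factor either. Replace the right-hand side of (\ref{lti}) by a Lipschitz function of $x_{n-r},\dots,x_{n+r}$ that vanishes at the origin and is differentiable there. The solution from $\varepsilon q(0)$ and its derivative, divided by $\varepsilon$, converge to those of the linearized system as $\varepsilon\to0$. The cost $J^*$ is homogeneous of degree two. By Fatou's lemma, a bound $J\le CJ^*$ would pass to the linearization, and we have seen that this is impossible.

\subsection{Centralized linear control}

Theorem~\ref{thm_lti} does not cover controllers that vary in time, differ from car to car, or have infinite range. On general networks, however, even these freedoms do not allow linear control to match Theorem~\ref{thm_main}.

We use the existence of cubic expanders \cite{HLW}: there are $\mu>0$ and arbitrarily large $3$-regular graphs in which every set $S$ of at most half the vertices is joined to its complement by at least $\mu|S|$ edges.

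\begin{theorem}
Take such a network with $N\ge12$ cars. Suppose the control signal $u(\cdot)$ is any linear function of $q(0)$, and $J\le\Lambda J^*$ for every $q(0)$. Then
\[
\Lambda\ge\frac{\mu}{48}\sqrt{\lfloor\log_2(N/6)\rfloor}\, .
\]
\end{theorem}

\begin{pf}
Put $T=288\Lambda/\mu^2$. Define the matrix $M$, with rows $M_i$, by $Mq(0)=T^{-1}\int_0^Tq(t)\,dt$. The Cauchy--Schwarz inequality gives
\[
\gap(Mq(0))\le\sqrt{J/T}, \qquad \|Mq(0)-q(0)\|_\infty\le\sqrt{JT}.
\]
If $\|q(0)\|_\infty\le1$, then $J^*\le2$ by (\ref{chord}). So $\|M_i-M_j\|_1\le\sqrt{2\Lambda/T}=\mu/12$ whenever $i\sim j$.

Every real vector $x$ satisfies
\[
\frac1{N^2}\sum_{i,j}|x_i-x_j|\le\frac{2}{\mu N}\sum_{\mathrm{edges}\ \{i,j\}}|x_i-x_j| .
\]
For indicator vectors this follows from expansion, and the general case follows by integrating over level sets. Apply it to each column of $M$ and add. There are $3N/2$ edges, so the average of $\|M_i-M_j\|_1$ over all ordered pairs is at most $1/4$. At least half the pairs therefore have $\|M_i-M_j\|_1\le1/2$.

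Let $R=\lfloor\log_2(N/6)\rfloor$. A ball of radius $R-1$ has at most $3\cdot2^{R-1}\le N/4$ vertices, so one of those pairs has $d(i,j)\ge R$. Take $q_k(0)=\min\{d(k,i),R\}$. Then $J^*\le R/2$ by (\ref{chord}), and
\[
R=q_j(0)-q_i(0)\le R\,\|M_i-M_j\|_1+2\sqrt{JT}\le\frac R2+\sqrt{2\Lambda RT}.
\]
Thus $R\le8\Lambda T=(48\Lambda/\mu)^2$.
\end{pf}

\section{Literature review}\label{sec_lit}

Quadratic optimal control of an infinite chain begins with Melzer and Kuo \cite{MK} and was developed for spatially invariant systems by Bamieh, Paganini and Dahleh \cite{BPD}. Their quadratic theory is set in $\ell^2$ and leads to linear feedback. Jovanovi\'c and Bamieh \cite{JB} showed that it loses exponential stability when only relative position errors are penalized. For kinematic points, the $\ell^2$ version of (\ref{cost}) is minimized by the feedback with spatial transfer function $-|\e^{\im\theta}-1|$, which has infinite range.

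In $\ell^\infty$, Feintuch and Francis \cite{FF} proved that the gaps in linear serial pursuit tend to zero uniformly. Paunonen and Seifert \cite{PS1,PS2} characterized the initial states for which the solution converges in norm. They obtained the rate $t^{-1/2}$ for serial pursuit, and rates no faster than this for a class of higher-order linear chains. Theorem~\ref{thm_lti} shows that a diffusive limitation is shared by all systems (\ref{lti}) with relative measurements, and Theorem~\ref{thm_chain} removes it.

For finite networks, Olshevsky and Tsitsiklis \cite{OT} proved that smooth memoryless averaging on a line of $N$ agents needs time of order $N^2$. Olshevsky \cite{Ol} reached order $N$ using memory and a known bound on $N$. Laws that follow the largest neighbour, and discontinuous laws that converge in finite time, are well established; see Cort\'es \cite{Co}. Our laws do not compute the average. What they provide is a bound on every gap that does not depend on the network, with bounded gain, and a comparison with the centralized optimum for each initial state. We know of no earlier law with these properties. Stoorvogel \cite{St} showed that nonlinear feedback can beat linear feedback for a linear plant under a peak criterion.

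Several of our tools are adapted from other subjects. The function $\Phi$ is essentially the $K$-functional between bounded and Lipschitz functions, and Theorem~\ref{thm_opt} up to constant factors is an instance of the trace method of interpolation \cite{BL}. The exact optimal trajectory uses McShane's extension formula \cite{Mc}. The gaps under (\ref{chain}) obey a discrete conservation law, and it is classical that nonlinearity of the flux causes decay in conservation laws \cite{Da}. The closest continuous relative of Theorem~\ref{thm_chain} that we know is Marconi's length estimate \cite{Ma}, which also measures the distance of the flux from affine functions. The comparison in Theorem~\ref{thm_net} is a graph version of the steepness argument of Kolmogorov, Petrovskii and Piskunov \cite{KPP}; see also \cite{AC}. In clock synchronization, Lenzen, Locher and Wattenhofer \cite{LLW} alternate between fast and slow modes according to the largest offsets to neighbours, and they use potentials like (\ref{Phi}). Their thresholds are tuned to a known uncertainty, whereas (\ref{phi}) has no preferred scale. In Section~\ref{sec_lin}, the step from $y(0)$ to later times is a simple case of Tur\'an's method \cite{Tu}. The use of expanders is modelled on lower bounds for Lipschitz extension \cite{NR}.

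\section{Conclusion}

Passing from $\ell^2$ to $\ell^\infty$ changes the kind of controller that a quadratic cost calls for. For kinematic points the optimal cost is explicit. A nearest-neighbour law attains it within a constant factor on every network, provided the law is nonlinear at every scale, and the same law can be chosen so that the cars always rendezvous. Identical linear time-invariant controllers of finite order and range that use relative measurements cannot even keep the cost finite on the infinite chain. We have not determined the smallest factor that a local law can achieve, and we have not treated measurement noise or delays.

\begin{thebibliography}{99}

\bibitem{AC} B. Andrews and J. Clutterbuck. Lipschitz bounds for solutions of quasilinear parabolic equations in one space variable. {\em J. Differential Equations}, 246, 2009.

\bibitem{BPD} B. Bamieh, F. Paganini, and M. A. Dahleh. Distributed control of spatially invariant systems. {\em IEEE Trans. Automatic Control}, 47(7):1091--1107, 2002.

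\bibitem{BL} J. Bergh and J. L\"ofstr\"om. {\em Interpolation Spaces: An Introduction}. Springer, 1976.

\bibitem{Co} J. Cort\'es. Distributed algorithms for reaching consensus on general functions. {\em Automatica}, 44, 2008.

\bibitem{Da} C. M. Dafermos. {\em Hyperbolic Conservation Laws in Continuum Physics}. Springer, fourth edition, 2016.

\bibitem{FF} A. Feintuch and B. Francis. Infinite chains of kinematic points. {\em Automatica}, 48(5):901--908, 2012. arXiv:1108.4191.

\bibitem{HLW} S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. {\em Bull. Amer. Math. Soc.}, 43, 2006.

\bibitem{JB} M. R. Jovanovi\'c and B. Bamieh. On the ill-posedness of certain vehicular platoon control problems. {\em IEEE Trans. Automatic Control}, 50, 2005.

\bibitem{KPP} A. Kolmogorov, I. Petrovskii, and N. Piskunov. \'Etude de l'\'equation de la diffusion avec croissance de la quantit\'e de mati\`ere et son application \`a un probl\`eme biologique. {\em Bull. Univ. \'Etat Moscou, S\'er. A}, 1, 1937.

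\bibitem{LLW} C. Lenzen, T. Locher, and R. Wattenhofer. Tight bounds for clock synchronization. {\em J. ACM}, 57, 2010.

\bibitem{Ma} E. Marconi. Regularity estimates for scalar conservation laws in one space dimension. {\em J. Hyperbolic Differential Equations}, 15, 2018.

\bibitem{Mc} E. J. McShane. Extension of range of functions. {\em Bull. Amer. Math. Soc.}, 40, 1934.

\bibitem{MK} S. M. Melzer and B. C. Kuo. Optimal regulation of systems described by a countably infinite number of objects. {\em Automatica}, 7, 1971.

\bibitem{NR} A. Naor and Y. Rabani. On Lipschitz extension from finite subsets. {\em Israel J. Math.}, 219, 2017.

\bibitem{Ol} A. Olshevsky. Linear time average consensus and distributed optimization on fixed graphs. {\em SIAM J. Control Optim.}, 55, 2017.

\bibitem{OT} A. Olshevsky and J. N. Tsitsiklis. A lower bound for distributed averaging algorithms on the line graph. {\em IEEE Trans. Automatic Control}, 56, 2011.

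\bibitem{PS1} L. Paunonen and D. Seifert. Asymptotics for infinite systems of differential equations. {\em SIAM J. Control Optim.}, 55, 2017. arXiv:1511.05374.

\bibitem{PS2} L. Paunonen and D. Seifert. Asymptotic behaviour in the robot rendezvous problem. {\em Automatica}, 79, 2017. arXiv:1604.05553.

\bibitem{St} A. A. Stoorvogel. Nonlinear $L_1$ optimal controllers for linear systems. {\em IEEE Trans. Automatic Control}, 40, 1995.

\bibitem{Tu} P. Tur\'an. {\em On a New Method of Analysis and its Applications}. Wiley, 1984.

\end{thebibliography}

\end{document}
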